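# Dependence between in- and out-degrees lets balanced networks with P cell types approximate any P-dimensional flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortical wiring contains chain motifs, which couple the inputs of a neuron to its outputs. In a tightly balanced network, where each neuron has order $K$ inputs of strength $1/\sqrt K$, classical theory makes the cell-type-averaged rates a linear function of the external drive. Can the pairing of in-degrees with out-degrees alone give these rates dynamics of their own? We consider $P$ cell types with an invertible mean connectivity that satisfies a stability condition, and with one fully connected type. For every smooth vector field on a $P$-dimensional ball, we construct a pairing of degrees within a small fraction of that type. For large $K$ and slowly varying drive, the deviation of the rates from the linear law then follows this field to any prescribed accuracy, after rescaling amplitude and time. Mean connectivity and Dale's law are preserved, balance holds for all time, and the coupling need not be weak. Finite-time versions hold for sparse binary and Poisson spiking networks. When all types are fully connected, degree correlations specified by second-order motifs already give every quadratic field in dimension $P-1$. Conversely, take Lipschitz rate neurons, $K\gg\log N$, and initial states that carry no information about out-degrees. The linear law then persists on finite time intervals if the two degrees are independent, or if the relative spread of expected in-degrees is $o(K^{-1/2})$.

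## I. Introduction

Connections between cortical neurons are statistically dependent, and their statistics vary with cell type [1,2]. Chain motifs, in which one neuron relays input from a second to a third, measure the covariance of a neuron's in-degree and out-degree. They alter the effective coupling of a network [3] and create outlying eigenvalues [4]. Zhang, Yu, Tao and Shao [5] described their nonlinear effect by a rank-$2P$ approximation, in which variability within populations acts on the population means. They asked whether such microscopic structure can produce macroscopic dynamics that canonical circuit models cannot. Their theory drops the full-rank random part of the connectivity, and their main phenomenon, bistability, also occurs in canonical models.

The balanced state [6] gives this question a sharp form. Excitatory and inhibitory currents of order $\sqrt K$ must cancel, so the population rates solve a linear equation. A canonical balanced circuit with invertible mean connectivity therefore has no nonlinear response, multistability or slow oscillation of these rates, however many populations it contains.

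Known ways around this restriction use short-term plasticity [7], a singular mean connectivity [8], loose or partial balance [9,10], or connections designed to store patterns or carry signals [11–13]. Degree heterogeneity has mostly been studied as a threat to balance [14,15]. In the closest earlier work, Pyle and Rosenbaum [15] showed that correlated out-degrees can restore the balance lost through broad in-degrees. Their rates again solve a linear equation. Mean-field equations with degree correlations are available at finite $K$ [3,16]. A recent unified theory of motifs [17] treats zero-mean couplings, with convergent or divergent motifs but not both in one population.

Here we prove that degree dependence alone removes the restriction. We keep any stable, invertible mean connectivity with one fully connected type, and we let connection probabilities depend only on cell types and on single-neuron degree variables. Relative in-degrees vary at order $K^{-1/2}$, so balance survives. By choosing how in- and out-degrees are paired, we make the population rates approximate any smooth $P$-dimensional system, up to rescaling (Theorem 2). Independent pairing of the same degrees gives back the linear law, under the regularity assumptions of Theorem 1. If all types are fully connected, second-order motifs suffice for all quadratic systems in dimension $P-1$ (Theorem 3). All three results concern the full-rank random network.

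The separation into mean and variability variables comes from [5]. Building a vector field from threshold units, with feedback that cancels the leak, is a familiar idea [18,19]. The new step is to show that degree statistics can implement this construction through the balance constraint. We do this without solving the microscopic dynamics, which may be chaotic [20].

Section II defines the model. Section III relates degree statistics to population dynamics, and Sec. IV gives the realization theorems and examples. The proofs are in the appendices.

## II. Models

### A. Circuit model with heterogeneous degrees

There are $N$ neurons in $P$ cell types of sizes $N_p$, with $N_p/N\to\alpha_p>0$. We write $\langle\cdot\rangle_p$ for the average over type $p$. External sources have rates $u_0=1$ and $u=(u_1,\dots,u_n)\in U$, where $U$ is compact and $n=0$ is allowed. The mean connectivity is an invertible $P\times P$ matrix $J$. The feedforward couplings are $F_{pk}$, and the drive is $I_p(u)=\sum_{k=0}^nF_{pk}u_k$.

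Neuron $i$ carries two marks. The in-degree mark $a_i$ has a component $a_i^q$ for each presynaptic type and a component $\tilde a_i^k$ for each external source. The out-degree mark $b_i$ has a component $b_i^p$ for each target type.

The pairs $(a_i,b_i)$ are independent, bounded and centered, with a law that depends on the type. We require $|b_i^p|\le\frac12$, $|a_i|\le\frac12\sqrt K$ and $1\le K\le\frac12\min_pN_p$. Given the marks, the connections $A_{ij}\in\{0,1\}$ from $j\in q$ to $i\in p$ are independent, with

$$
\Pr(A_{ij}=1)=\pi_{ij}=\frac K{N_q}\Big(1+b_j^p+\frac{a_i^q}{\sqrt K}\Big),\qquad W_{ij}=\frac{J_{pq}}{\sqrt K}A_{ij}. \tag{1}
$$

This is the row-plus-column structure of [5], placed in the balanced scaling. The marks do not change the mean connectivity, and $W$ obeys Dale's law whenever $J$ does.

For distinct neurons $l\in q'$, $j\in q$ and $i\in p$,

$$
\frac{\mathbb E[A_{ij}A_{jl}]}{\mathbb EA_{ij}\,\mathbb EA_{jl}}=1+\frac{\tau_{pqq'}}{\sqrt K},\qquad \tau_{pqq'}=\mathbb E[b_j^pa_j^{q'}]. \tag{2}
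$$

We call $\tau$ the chain-motif tensor, and let its last index range over the external sources too. For a fixed law of the marks, the relative excess of chains is $O(K^{-1/2})$.

The synaptic activities $s_i\in[0,1]$ obey

$$
\dot s_i=-s_i+\phi(x_i),\qquad x_i=\sum_jW_{ij}s_j+\sum_{k=0}^nF_{pk}(\sqrt K+\tilde a_i^k)u_k . \tag{3}
$$

Here $\phi:\mathbb R\to[0,1]$ is measurable, with limits $0$ at $-\infty$ and $1$ at $+\infty$. Our statements concern every absolutely continuous solution. For constant input, $x$ satisfies the usual equation $\dot x=-x+W\phi(x)+\text{const}$. The observables are the synaptically filtered population rates $\kappa_p=\langle s\rangle_p$.

### B. The classical balanced state

The classical prediction [6] is the linear law

$$
\kappa=r(u):=-J^{-1}I(u). \tag{4}
$$

We assume that this state is stable in the absence of marks. As $K\to\infty$, a population responds to an imbalance $w$ like a switch. Let $\mathsf H(w)$ be the set of $g\in[0,1]^P$ with $g_p=1$ when $w_p>0$ and $g_p=0$ when $w_p<0$.

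**Standing assumption (S).** For every $u\in U$ we have $r(u)\in(0,1)^P$, and every solution of $\dot w\in J\,\mathsf H(w)+I(u)$ tends to $0$.

This assumption does not involve $\phi$, and it survives multiplication of $J$ and $F$ by any common positive number. It therefore limits neither the gain nor the coupling strength. Appendix A gives explicit sufficient inequalities. They hold for a standard excitatory–inhibitory (EI) network, and for fully connected Dale matrices of every size.

A constant is *structural* if it depends only on $J$, $F$, $U$ and $\alpha$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

## III. Relationship between degree statistics and population dynamics

### A. Exact mean–variability decomposition

Put $Z_{ij}=J_{pq}(A_{ij}-\pi_{ij})/\sqrt K$, and define

$$
y=\kappa-r(u),\qquad \zeta_p=\sum_qJ_{pq}\langle b^ps\rangle_q,\qquad z=Jy+\zeta. \tag{5}
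$$

Substituting Eq. (1) into Eq. (3) gives, for $i\in p$,

$$
x_i=\sqrt K\,z_p+h_i+(Zs)_i,\qquad h_i=\sum_qJ_{pq}a_i^q\kappa_q+\sum_kF_{pk}\tilde a_i^ku_k. \tag{6}
$$

The three terms are the mean input, the structured variability and the random residual. Differentiating Eq. (5) gives

$$
\dot\zeta=-\zeta+\hat B,\qquad \dot z=-z+J\langle\phi\rangle+I(u)+\tfrac{d}{dt}I(u)+\hat B, \tag{7}
$$

where $\langle\phi\rangle=(\langle\phi(x)\rangle_q)_q$ and $\hat B_p=\sum_qJ_{pq}\langle b^p\phi(x)\rangle_q$.

Balance means $z=O(K^{-1/2})$. It forces $y\approx-J^{-1}\zeta$, so the linear law holds precisely when $\zeta$ is negligible. The rates determine, through $h_i$, which neurons are active. The out-degrees of these neurons determine $\zeta$, and balance converts $\zeta$ back into rates. This is the feedback loop that we use.

Appendix A supplies structural constants $\eta_0,C_0>0$. A trajectory is *admissible* if its input $u(t)\in U$ is $\eta_0$-Lipschitz and $|z(0)|\le\eta_0$. Its settling time is $t_*=C_0|z(0)|$. The initial mean input may thus be of order $\sqrt K$.

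### B. Independent degrees preserve the linear law

**Theorem 1.** *Let $\phi$ be Lipschitz, let $K/\log N\to\infty$, and let the marks be bounded uniformly in $N$. Assume one of the following.*

*(a) In each type $\mathbb E[b\mid a]=0$, and $s_i(0)$ is a function of the type and of $a_i$.*

*(b) The bound on $|a|$ tends to zero, and $s_i(0)$ is a function of the type.*

*Fix $T$ and an input, and suppose that the trajectory is admissible w.h.p. Then*

$$\sup_{t_*\le t\le T}|\kappa(t)-r(u(t))|\to0\quad\text{in probability.}$$

Case (a), which is expected from mean-field arguments [3], includes independent degrees with arbitrary convergent and divergent motifs. Case (b) allows any dependence between the degrees. Together with Theorem 2, it identifies $K^{-1/2}$ as the critical scale of relative in-degree heterogeneity. The proof is in Appendix D.

### C. Low-dimensional dynamics of relay ensembles

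A *relay ensemble* is specified by a set $\mathcal R$ of types, a fraction $\rho$, a scale $L$, and affine maps $v_q(y,u)\in\mathbb R^m$ for $q\in\mathcal R$, with $m\ge2$ and $\inf|v_q|>0$. A neuron of type $q\in\mathcal R$ is a *relay neuron* with probability $\rho$. All other neurons have $a=b=0$.

A relay neuron draws $\xi$ uniformly from the unit sphere in $\mathbb R^m$. Its out-degree mark is centered and has a conditional mean $\mathbb E[b^p\mid\xi]=\beta_{pq}(\xi)$. Its in-degree mark is the linear function of $\xi$ for which

$$
h_i=L\,\xi_i\cdot v_q(y,u). \tag{8}
$$

Such a mark exists when row $q$ of $J$ and row $q$ of $F$ have no zero entries, because every affine function of $(y,u)$ is a linear form in $(\kappa,u_0,u)$. Define

$$
B_p(y,u)=\rho\sum_{q\in\mathcal R}J_{pq}\,\mathbb E\big[\beta_{pq}(\xi)\,\mathbf 1\{\xi\cdot v_q(y,u)>0\}\big]. \tag{9}
$$

**Proposition 1.** *There is a structural $\rho_0>0$ with the following property. Fix $\delta>0$ and all data of a relay ensemble except $L$, with $\rho\le\rho_0$. For every sufficiently large $L$ there are $K_0$ and $C$ such that, for any $K=K(N)\ge K_0$, w.h.p. every admissible trajectory satisfies*

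$$
|z|\le\frac C{\sqrt K},\qquad |y-\bar y|\le\frac C{\sqrt K},\qquad \big|\dot{\bar y}+\bar y+J^{-1}B(\bar y,u)\big|\le\delta \tag{10}
$$

*for almost all $t\ge t_*$, where $\bar y=-J^{-1}\zeta$.*

*The same holds, on any interval $[0,T]$, if arbitrary inputs $e_i(t)$ with $\langle|e(t)|\rangle_p\le R'$ for all $p$ are added to $x_i$. In that case $C$, $K_0$ and the lower bound on $L$ depend also on $R'$.*

The estimate is uniform in time and covers constant $K$ as well as $K$ proportional to $N$. Neither $\phi$ nor $Z$ appears in the limiting vector field. The proof is in Appendix B.

## IV. Rich dynamics in the balanced state

Let $D$ be a set of types, let $d=|D|$, and let $f:\mathbb R^d\times\mathbb R^n\to\mathbb R^d$ be smooth. For $\gamma>0$ put $Y=\bar y_D/\gamma$. We say that a law of the marks *realizes $f$ with amplitude $\gamma$, speed $\varepsilon$ and accuracy $\delta$* if there are $K_0$ and $C$ with the following property. For any $K=K(N)\ge K_0$, w.h.p. every admissible trajectory satisfies, for all $t\ge t_*$,

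$$
|z|\le\frac C{\sqrt K},\qquad \big|\kappa_D-r_D(u)-\gamma Y\big|\le\frac C{\sqrt K}, \tag{11}
$$

and, at almost every such time with $|Y|\le1$,

$$
\big|\dot Y-\varepsilon f(Y,u)\big|\le\varepsilon\delta. \tag{12}
$$

By Gronwall's inequality, $Y$ then tracks the target system on every window of length $T/\varepsilon$, with error at most $\delta Te^{T\operatorname{Lip}f}$, as long as both remain in the unit ball.

### A. Arbitrary flows from the pairing of degrees in one cell type

**Theorem 2.** *Suppose that type 1 is fully connected, meaning that all $J_{p1}$, $J_{1q}$ and $F_{1k}$ are nonzero. Let $D=\{1,\dots,P\}$, or $D=\{2,\dots,P\}$ if $P\ge2$. There is a structural $c>0$, and for each smooth $f$ a constant $C_f$, such that whenever $\rho,\gamma,\varepsilon>0$ satisfy*

$$
\rho\le\rho_0,\qquad \gamma(1+\varepsilon C_f)\le c\rho, \tag{13}
$$

*there is a relay ensemble with $\mathcal R=\{1\}$ and the following properties.*

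1. *For every $\delta>0$ and all sufficiently large $L$, it realizes $f$ with amplitude $\gamma$, speed $\varepsilon$ and accuracy $\delta$.*
2. *Given $\rho$, $\gamma$ and $L$, neither the law of $a$ nor the law of $b$ depends on $f$. Only their pairing does.*
3. *For each $|Y_0|\le1$ there is an initial state, depending only on types and in-degree marks, for which $z(0)\to0$ and $Y(0)\to Y_0+\varepsilon f(Y_0,u(0))$ in probability.*
4. *If $D=\{2,\dots,P\}$, the connection probabilities have the product form $\pi_{ij}=\frac K{N_q}(1+a_i^q/\sqrt K)(1+b_j^p)$.*

Equation (13) allows two useful choices. With $\gamma=c\rho/2$, every field is realized at a slow speed, with an amplitude independent of $f$, $\delta$, $K$ and $N$. With $\varepsilon=1$, every field is realized in real time, with an amplitude that depends on $f$.

Item 4 shows that the effect does not rely on the additive form of Eq. (1). At the cost of one dimension, it occurs in the standard random graph with prescribed expected degrees [21].

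The proof is in Appendix C. A variant given there makes the chain-motif tensor vanish. For general degree laws, therefore, the first- and second-order motif statistics do not determine the population dynamics.

### B. Quadratic flows from second-order motifs

In [5], incoming and outgoing fluctuations are linear functions of a shared Gaussian vector. We call a relay ensemble *linear* if $b$, like $a$, is a linear function of $\xi$. The sphere replaces the Gaussian to keep the probabilities in Eq. (1) nonnegative. Given $\rho$ and $m$, the law of the marks is then determined by its covariance, that is, by the convergent, divergent and chain motifs.

**Theorem 3.** *Let $P\ge2$, $n=0$ and $D=\{2,\dots,P\}$, and suppose that $J$ and $F$ have no zero entries. Let $f$ be a polynomial vector field of degree at most two on $\mathbb R^{P-1}$. For all $0<\rho\le\rho_0$ and $\delta>0$, some linear relay ensemble realizes $f$ with accuracy $\delta$, at a positive amplitude and speed that do not depend on $K$ or $N$.*

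In the construction, the quadratic coefficients of $f$ enter the chain-motif tensor linearly. The type of the intermediate neuron selects one factor of each product $Y_qY_{q'}$, and the type of the source selects the other.

### C. Examples with one, two and four cell types

*One inhibitory type.* Take $J=-1$, a constant drive in $(0,1)$, $v=(1,y/\gamma)$ and $b=-\xi_2/2$. The chain-motif coefficient $\tau_{111}$ is positive, and the limiting equation in Proposition 1 is

$$
\dot Y=-Y+\frac{\rho}{2\pi\gamma}\,\frac{Y}{\sqrt{1+Y^2}}.
$$

It is bistable for $\gamma<\rho/2\pi$. Self-excitation through inhibitory chains was found in [5] at weak mean self-inhibition. Here it survives mean self-inhibition of order $\sqrt K$.

*The EI network.* Take the couplings of [6],

$$
J=\begin{pmatrix}1&-2\\1&-1.8\end{pmatrix},\qquad I(u)=(m_0+u)\begin{pmatrix}1\\0.8\end{pmatrix}, \tag{14}
$$

with $m_0>0$ and $m_0+u$ in a compact subset of $(0,1)$. Theorem 2 realizes every planar field, and every scalar field in the product model. The choice $f=g(u)-Y$, with $|g|\le\frac12$, adds approximately $\gamma g(u)$ to the steady response, for any smooth $g$. The choice $f=\sin(2\pi MY)$ with $\delta=\frac12$ gives $2M$ disjoint intervals that $Y$ never leaves. Two cell types can thus store any prescribed number of balanced rate levels indefinitely.

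*Four types.* Rescale the Lorenz system so that an ellipsoid on whose boundary it points strictly inward lies in the unit ball. For small $\delta$, Eq. (12) keeps $Y$ inside this ellipsoid. By Theorem 3, a fully connected four-type circuit specified by second-order motifs then tracks the Lorenz flow on every time window of a prescribed length.

### D. Spiking networks

Whether the mean–variability mechanism persists with spikes was left open in [5]. We consider two models, both with $x_i$ as in Eq. (3). In the *binary* model [6], $s_i\in\{0,1\}$ is redrawn at rate one and equals $1$ with probability $\phi(x_i)$. In the *Poisson* model, neuron $i$ spikes at rate $\phi(x_i)$. Each spike raises $s_i$ by one, and $s_i$ decays at rate one.

**Corollary 1.** *Let $K=o(N)$, and in the Poisson model let also $K/\log N\to\infty$. Fix $T$, an $\eta_0$-Lipschitz input, and an initial state in $[0,1]^N$ (in $\{0,1\}^N$ for the binary model) with $|z(0)|\le\eta_0$. For the ensembles of Theorems 2 and 3, with $L$ and then $K$ sufficiently large, Eqs. (11) and (12) hold w.h.p. on $[t_*,T]$ for a Lipschitz process $Y$.*

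## V. Discussion

The linearity of balanced population rates rests on an assumption about wiring: the neurons that are active must project as the average neuron does. Theorem 1 justifies this assumption for independent degrees. Theorem 2 shows that, without it, the mean connectivity and the two degree distributions are together compatible with essentially any population dynamics. The responsible structure is small, since chain counts differ from chance only by a fraction $O(K^{-1/2})$.

The mechanism can be tested. Equation (5) gives $y\approx-J^{-1}\zeta$ in any balanced state of the model. A departure from the linear law must therefore be matched by a covariance between activity and out-degree within cell types, which combined functional and connectomic data could measure.

The results are asymptotic. We take $L$ large, so that relay neurons act almost as threshold units, and the amplitude $\gamma$ is a small constant. We have not shown that the required $K_0$ is as small as cortical in-degrees. Theorem 1 and Corollary 1 cover finite times only. Sharp estimates at moderate $L$ and $K$, and plasticity rules that could learn the pairing, remain open.

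## Appendix A: Stability of the balanced state

### 1. Robustness of balance

Let $\mathsf H_\lambda(w)$ be the set of $g\in[0,1]^P$ with $g_p=1$ when $w_p>\lambda$ and $g_p=0$ when $w_p<-\lambda$. Let $\mathbb B$ be the closed unit ball. The next proof uses the standard compactness argument for differential inclusions [22].

**Lemma 1.** *There are structural $\eta\in(0,1]$ and $C_0$ with the following property. Let $0<\lambda\le\eta^2$ and $T\le\infty$, and let $u$ be $\eta$-Lipschitz with values in $U$. Suppose that $|w(0)|\le\eta$ and*

$$
\dot w\in-w+J\,\mathsf H_\lambda(w)+I(u(t))+\eta\mathbb B\quad\text{a.e. on }[0,T].
$$

*Then $|w(t)|\le C_0\lambda$ for $C_0|w(0)|\le t\le T$.*

*Proof.* We first claim that there are $\theta\in(0,1]$ and $T_0$ such that, for every $\bar u\in U$, every solution on $[0,T_0]$ of

$$
\dot v\in J\,\mathsf H_\theta(v)+I(\bar u)+\theta\mathbb B,\qquad |v(0)|=1, \tag{A1}
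$$

reaches $|v|\le\frac12$.

Otherwise there are $u_j\in U$ and functions $v_j$ on $[0,j]$ with $|v_j(0)|=1$, $|v_j|>\frac12$ and $\dot v_j=Jg_j+I(u_j)+O(1/j)$, where $g_j\in\mathsf H_{1/j}(v_j)$. Along a subsequence, $u_j\to\bar u$, $v_j\to v$ locally uniformly, and $g_j\to g$ weak-$*$. On compact subsets of $\{t:v_p(t)>0\}$ we eventually have $g_{j,p}=1$, and likewise $g_{j,p}=0$ on compact subsets of $\{t:v_p(t)<0\}$. Hence $\dot v=Jg+I(\bar u)$ with $g\in\mathsf H(v)$ a.e. Since $|v|\ge\frac12$ for all time, this contradicts (S).

Let $M=2+\max|Jg+I(u)|$, with the maximum taken over $g\in[0,1]^P$ and $u\in U$. Then $|\dot w|\le M$ while $|w|\le1$. Put $C_1=1+MT_0$, and choose $\eta$ so that

$$\eta\,(C_1+1+\|F\|T_0)\le\theta .$$

Suppose that $\ell=|w(t_0)|\in[\lambda/\theta,\eta]$. During the next $\ell T_0$ time units we have $|w|\le C_1\ell<1$. The rescaled function $v(t)=w(t_0+\ell t)/\ell$ therefore solves Eq. (A1) with $\bar u=u(t_0)$. Thus $|w|$ falls to $\ell/2$ within time $\ell T_0$, unless $T$ is reached first.

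Note that $\lambda/\theta\le\eta$. Repeated halving brings $|w|$ to at most $\lambda/\theta$ by time $2T_0|w(0)|$. Any later excursion above this level starts at $\ell=\lambda/\theta$, lasts at most $\ell T_0$, and stays below $C_1\ell$. Take $C_0=\max(2T_0,C_1/\theta)$. ∎

We fix $\eta_0=\eta/(3+3\|F\|)$. Admissible inputs then satisfy $|\frac d{dt}I(u)|\le\eta/3$.

### 2. A sufficient condition for (S)

Let $P\ge2$. Suppose that, for all $u\in U$, we have $r(u)\in(0,1)^P$ and, for all $p\ge2$,

$$
I_p(u)+\sum_{q\ne p}\min(J_{pq},0)>0>I_p(u)+J_{pp}+\sum_{q\ne p}\max(J_{pq},0). \tag{A2}
$$

These inequalities give $-J_{pp}>\sum_{q\neq p}|J_{pq}|$, so the block $J_{GG}$ with $G=\{2,\dots,P\}$ is invertible. Suppose also that $\Sigma=J_{11}-J_{1G}J_{GG}^{-1}J_{G1}<0$.

Then (S) holds. By Eq. (A2), each $|w_p|$ with $p\ge2$ decreases at a rate bounded below wherever it is nonzero. It therefore reaches zero and stays there. Afterwards $\dot w=J(g-r)$ and $\dot w_G=0$ give $\dot w_1=\Sigma\,(g_1-r_1)$, so $w_1$ also reaches zero.

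The network in Eq. (14) satisfies these conditions, with $r_1=r_2=m_0+u$ and $\Sigma=-1/9$.

For general $P\ge2$, take $J_{11}=1/5$, take $J_{p1}=1$ and $J_{pp}=-2P$ for $p\ge2$, and set all other entries to $-1$. Choose the drive so that $r=(\frac12,\dots,\frac12)$. This drive is positive, Eq. (A2) holds, and $\Sigma=\frac15-\frac{P-1}{3P-2}<0$.

### 3. Size of the random residual

**Lemma 2.** *There is a structural $R$ such that w.h.p. $\langle|Zs|\rangle_p\le R$ for all $p$ and all $s\in[-1,1]^N$. If $K/\log N\to\infty$, then also $\|Z\|\le R$ w.h.p.*

*Proof.* Let $\bar J=\max|J_{pq}|$. Given the marks, the entries of $Z$ are independent and centered. They are bounded by $\bar J/\sqrt K$ and have variance at most $2\bar J^2/N_q$.

The maximum of $\sum_i|(Zs)_i|$ over the cube equals the maximum of $\sigma^{\top}Z\sigma'$ over the $4^N$ pairs of sign vectors. For each pair, Bernstein's inequality gives

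$$
\Pr(\sigma^{\top}Z\sigma'>tN)\le\exp\Big(-\frac{t^2N}{4P\bar J^2+2\bar Jt/3}\Big).
$$

This is at most $8^{-N}$ for a structural $t$, which proves the first claim.

For the second we use [23, Corollary 3.12 and Remark 3.13]. Let $X$ be a symmetric $k\times k$ matrix with independent centered entries on and above the diagonal. If the entries are bounded by $\sigma_*$ and the row sums of their variances are at most $\sigma^2$, then

$$\Pr(\|X\|\ge C\sigma+t)\le k\,e^{-t^2/(C\sigma_*^2)}$$

for a universal $C$. Apply this with $t=1$ to the symmetric dilation of $Z$. ∎

## Appendix B: Latent dynamics of relay ensembles

We prove Proposition 1. In the appendices $C$ denotes constants independent of $K$ and $N$. In this appendix they are also independent of $L$.

Fix a small $\nu>0$. We work on the event that the first bound of Lemma 2 holds, together with the following three conditions.

- Relay neurons form at most a fraction $2\rho$ of each type.
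- For all $p$, all $q\in\mathcal R$ and all $v\ne0$, the average $\langle b^p\mathbf 1\{\xi\cdot v>0\}\rangle_q$ is within $\nu$ of $\rho\,\mathbb E[\beta_{pq}(\xi)\mathbf 1\{\xi\cdot v>0\}]$. Non-relay neurons contribute zero to this average.
- For all unit vectors $v$ and all $t>0$, relay neurons with $|\xi\cdot v|\le t$ form at most a fraction $Ct+\nu$ of each type.

This event holds w.h.p. Half-spaces and slabs are Vapnik–Chervonenkis classes, so their indicators, multiplied by a fixed bounded function, obey a uniform law of large numbers [24, Secs. 2.4 and 2.6]. The rest of the argument is deterministic.

Let $e'=Zs+e$ and $R_1=R+R'$, so that $\langle|e'|\rangle_q\le R_1$ at all times. Define

$$\omega(t)=\sup_{x\ge t}(1-\phi(x))+\sup_{x\le-t}\phi(x),$$

which tends to zero as $t\to\infty$.

*Step 1: balance.* Suppose that $\sqrt Kz_q>\Lambda$. Non-relay neurons have $h_i=0$, so Eq. (6) and Markov's inequality give

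$$
1-\langle\phi\rangle_q\le2\rho+2R_1/\Lambda+\omega(\Lambda/2).
$$

If $\sqrt Kz_q<-\Lambda$, the same bound holds for $\langle\phi\rangle_q$. In addition, $|\hat B_p|\le\rho\sum_q|J_{pq}|$. Hence, with $\lambda=\Lambda/\sqrt K$, the distance from $J\langle\phi\rangle+\hat B$ to $J\,\mathsf H_\lambda(z)$ is at most

$$C'\rho+C'\big(R_1/\Lambda+\omega(\Lambda/2)\big),$$

where $C'$ is structural. Choose $\rho_0$ and $\Lambda$ so that each of these two terms is at most $\eta/3$. By Eq. (7), Lemma 1 applies to $z$ as soon as $\Lambda/\sqrt K\le\eta^2$. Therefore

$$
\sqrt K\,|z(t)|\le\Lambda_1:=C_0\Lambda\qquad(t\ge t_*).
$$

The constant $\Lambda_1$ does not depend on $L$. Since $y-\bar y=J^{-1}z$, the first two bounds in Eq. (10) follow.

*Step 2: relay neurons.* Let $t\ge t_*$. If a relay neuron of type $q$ has $|e_i'|\le\sqrt L$ and $|h_i|>2\sqrt L+\Lambda_1$, then $x_i$ has the sign of $h_i$ and $|x_i|\ge\sqrt L$. For such a neuron,

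$$\big|\phi(x_i)-\mathbf 1\{\xi_i\cdot v_q(y,u)>0\}\big|\le\omega(\sqrt L).$$

By Markov's inequality, Eq. (8) and $\inf|v_q|>0$, the remaining relay neurons form at most a fraction $R_1/\sqrt L+C(2\sqrt L+\Lambda_1)/L+\nu$ of their type. Consequently, for $L\ge1$,

$$
|\hat B-B(y,u)|\le C\big(\omega(\sqrt L)+L^{-1/2}+\nu\big).
$$

*Step 3: closure.* The symmetric difference of two hemispheres has measure proportional to the angle between their poles. Thus $B$ is Lipschitz in $y$, and $|B(y,u)-B(\bar y,u)|\le C/\sqrt K$. Equation (7) gives $\dot{\bar y}=-\bar y-J^{-1}\hat B$. To obtain the last bound in Eq. (10), choose $\nu$ small, then $L$ large, and then $K_0$ large. The choice of $K_0$ must also ensure $|a|\le\frac12\sqrt K$. ∎

## Appendix C: Construction of the degree laws

### 1. Proof of Theorem 2

We use the invertibility of the hemispherical transform [25]. For every smooth odd function $\hat g$ on the unit sphere in $\mathbb R^m$, there is a unique smooth odd function $\beta$ such that

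$$
\hat g(\theta)=\mathbb E\big[\beta(\xi)\mathbf 1\{\xi\cdot\theta>0\}\big]\quad\text{for all }\theta.
$$

For $m=2$ this follows directly by differentiating in the angle.

Take $m=1+d+n$ and $v_1(y,u)=(1,y_D/\gamma,u)$. The directions of the vectors $(1,Y,u)$ with $|Y|\le1$ and $u\in U$ form a compact subset $\Gamma$ of an open hemisphere. Fix a smooth cutoff that equals one on $\Gamma$ and has compact support in that hemisphere.

A smooth function $g(Y,u)$ defines a function of direction on the hemisphere. Multiply it by the cutoff and extend it to an odd function $\hat g$ on the sphere. Inverting the transform gives a bounded odd function $\mathcal Tg$, linear in $g$, such that

$$
\mathbb E\big[\mathcal Tg(\xi)\,\mathbf 1\{\xi\cdot(1,Y,u)>0\}\big]=g(Y,u)\qquad(|Y|\le1,\ u\in U). \tag{C1}
$$

Set $G_q=Y_q+\varepsilon f_q(Y,u)$ for $q\in D$, and $G_q=0$ otherwise. Define

$$
\beta_{p1}=-\frac{\gamma}{\rho J_{p1}}\sum_qJ_{pq}\,\mathcal TG_q .
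$$

By linearity, $\sup|\beta_{p1}|\le C'\gamma(1+\varepsilon C_f)/\rho$, where $C'$ is structural and $C_f=\max_q\sup|\mathcal Tf_q|$. With $c=1/(2PC')$, Eq. (13) gives $|\beta_{p1}|\le1/(2P)$.

A relay neuron chooses a target type $p$ uniformly and independently of $\xi$. It sets $b^p=\pm\frac12$ with probability $\frac12(1\pm2P\beta_{p1}(\xi))$, and sets the other components of $b$ to zero. Then $\mathbb E[b^p\mid\xi]=\beta_{p1}(\xi)$.

*Item 1.* Equations (9) and (C1) give $B=-\gamma JG$ for $|Y|\le1$. Apply Proposition 1 with accuracy $\gamma\varepsilon\delta$. The $D$ components of Eq. (10), divided by $\gamma$, give $|\dot Y+Y-G_D|\le\varepsilon\delta$, which is Eq. (12). The first two bounds in Eq. (10) give Eq. (11).

*Item 2.* Since $\beta_{p1}$ is odd, the mark $b$ of a relay neuron is uniform on its $2P$ possible values. The law of $a$ is fixed by Eq. (8). Neither law involves $f$.

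*Item 3.* Start each relay neuron at $s_i(0)=\mathbf 1\{\xi_i\cdot(1,Y_0,u(0))>0\}$. This is a function of $a_i$, because $a_i$ determines $\xi_i$. With $G$ evaluated at $(Y_0,u(0))$, the law of large numbers gives $\zeta(0)\to-\gamma JG$.

Give the non-relay neurons of each type a common value, chosen so that $\kappa(0)\to r(u(0))+\gamma G$. Since $\gamma G=-J^{-1}B=O(\rho)$, these values are within $O(\rho)$ of $r(u(0))$. They lie in $[0,1]$ once the structural constant $\rho_0$ is small enough. Then $z(0)\to0$ and $Y(0)\to G_D$.

*Item 4.* If $1\notin D$, then $v_1$ does not involve $\kappa_1$, so $a_i^1=0$ for every $i$. Also $b_j=0$ unless $j$ has type 1. Thus $a_i^qb_j^p=0$ for all $j\in q$, and Eq. (1) factorizes. ∎

*Variant with zero chain-motif tensor.* Let $\psi\ge0$ be smooth, even, not identically zero, and zero on $\Gamma\cup-\Gamma$. The matrix $\mathbb E[\psi(\xi)\xi\xi^\top]$ is invertible. We can therefore subtract from $\hat g$ a function $\psi(\theta)\,k\cdot\theta$, with $k$ linear in $g$, so that $\mathbb E[\xi\hat g(\xi)]=0$. Equation (C1) is unaffected.

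By rotational symmetry,

$$
\mathbb E\big[\xi\,\mathbf 1\{\xi\cdot v>0\}\big]=c_m\frac v{|v|},\qquad c_m=\mathbb E\max(\xi_1,0)>0. \tag{C2}
$$

Fubini's theorem now gives $c_m\mathbb E[\xi\,\mathcal Tg(\xi)]=\mathbb E[\xi\hat g(\xi)]=0$. Since $a$ is linear in $\xi$, we obtain $\tau=0$. Only the constants $c$ and $C_f$ change.

### 2. Proof of Theorem 3

Write $f(Y)=f_0+f_1Y+\sum_{q\in D}Y_qM_qY$, where $f_1$ and the $M_q$ are $d\times d$ matrices. Let $J_p$ be the row vector $(J_{pq})_{q\in D}$. Let $\mathcal R$ contain all types, and take $m=P$ and $\gamma=\nu\varepsilon$, where $\varepsilon,\nu>0$ are chosen below. With $Y=y_D/\gamma$, set

$$
v_1=(1,\varepsilon Y),\qquad v_q=(1+\varepsilon Y_q,\varepsilon Y)\quad(q\in D).
$$

All these vectors have squared norm at least $\frac12$. For $|Y|\le1$,

$$|v_1|^{-1}=1+O(\varepsilon^2),\qquad |v_q|^{-1}=1-\varepsilon Y_q+O(\varepsilon^2).$$

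Give a relay neuron of type $q$ the out-degree mark $b^p=T_{pq}\cdot\xi/(\rho c_mJ_{pq})$, where

$$
T_{pq}=\nu\,(0,\ J_pM_q)\quad(q\in D),\qquad
T_{p1}=-\nu\Big(\varepsilon^2J_pf_0,\ J_p\big(\mathrm{Id}+\varepsilon f_1+\textstyle\sum_{q\in D}M_q\big)\Big).
$$

By Eqs. (9) and (C2), $B_p=\sum_qT_{pq}\cdot v_q/|v_q|$. The terms $\nu\varepsilon J_pM_qY$ cancel between type 1 and the other types. What remains is

$$
B_p=-\nu\varepsilon\,J_p\big(Y+\varepsilon f(Y)\big)+O(\nu\varepsilon^3),
$$

with an implied constant that depends only on $f$ and $J$. Hence

$$-Y-(J^{-1}B)_D/\gamma=\varepsilon f(Y)+O(\varepsilon^2).$$

Choose $\varepsilon$ so that this error is at most $\varepsilon\delta/2$, and then $\nu$ so that $|b^p|\le\frac12$. Proposition 1, with accuracy $\gamma\varepsilon\delta/2$, completes the proof. ∎

Initial states with $z(0)\to0$ and $Y(0)\to Y_0+O(\varepsilon)$ are built as in item 3 above, using $v_q$ for type $q$.

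## Appendix D: The linear law

We prove Theorem 1. The main task is to show that

$$
\sup_{t\le T}|\zeta(t)|\to0\quad\text{in probability.} \tag{D1}
$$

The mean input $\sqrt Kz(t)$ depends on the out-degrees and may vary rapidly. We first show that its effect can be approximated by one of finitely many recursions, and then apply a cavity argument to each of them.

*Step 1: finitely many recursions.* Work on the event $\mathcal E=\{\|Z\|\le R\}$, and write $\|v\|_N=\|v\|_2/\sqrt N$. The vector $g(t)=h(t)+Zs(t)$ is bounded and Lipschitz in this norm, uniformly in $N$. Let $\Delta=T/M$ for a large integer $M$, let $t_k=k\Delta$, and define

$$
\Phi_{kp}(x)=\frac1{1-e^{-\Delta}}\int_{t_k}^{t_{k+1}}e^{t-t_{k+1}}\phi\big(\sqrt Kz_p(t)+x\big)\,dt .
$$

For $i\in p$, up to an error $O(\Delta^2)$ in $\|\cdot\|_N$,

$$s_i(t_{k+1})=e^{-\Delta}s_i(t_k)+(1-e^{-\Delta})\,\Phi_{kp}(g_i(t_k)).$$

Whatever $z$ does, $\Phi_{kp}$ takes values in $[0,1]$ and has Lipschitz constant at most $\operatorname{Lip}\phi$. By the Arzelà–Ascoli theorem, this class of functions has a finite subset that is $\Delta$-dense in the uniform norm on $[-1/\Delta,1/\Delta]$. Replace $\Phi_{kp}$ by a nearest element $\Psi_{kp}$ of that subset. At most $C\Delta^2N$ coordinates of $g(t_k)$ lie outside the interval, so the error per step remains $O(\Delta^2)$.

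Next replace $h(t_k)$ by a vector $h^k$. In case (a), obtain $h^k$ by rounding $\kappa(t_k)$ to a grid of mesh $\Delta$. In case (b), put $h^k=0$. For large $N$ this again costs $O(\Delta^2)$ per step.

The discrete Gronwall inequality now gives $\max_k\|s(t_k)-\sigma^k\|_N\le C_T\Delta$, where $\sigma^0=s(0)$ and

$$
\sigma_i^{k+1}=e^{-\Delta}\sigma_i^k+(1-e^{-\Delta})\,\Psi_{kp}\big(h_i^k+(Z\sigma^k)_i\big). \tag{D2}
$$

The number of possible recursions is finite and independent of $N$. Moreover, $\zeta$ is uniformly Lipschitz and $\Delta$ is arbitrarily small. To prove Eq. (D1), it therefore suffices to show that $\langle b^p\sigma^k\rangle_q\to0$ in probability for each fixed recursion. By exchangeability within a type, this follows from the second-moment estimate

$$
\mathbb E\big[b_j^pb_l^p\sigma_j^k\sigma_l^k\big]\to0\qquad(j\ne l\text{ of type }q). \tag{D3}
$$

*Step 2: removing two columns.* Let $S=\{j,l\}$. For $c=(c^k)_{k<M}\in[0,1]^{2M}$, let $\sigma[c]$ solve Eq. (D2) with $Z\sigma^k$ replaced by

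$$Z_{\cdot,S^c}\,\sigma^k_{S^c}+Z_{\cdot,S}\,c^k .$$

Then $\sigma=\sigma[c_*]$ for the random choice $c_*^k=\sigma^k_S$. On $\mathcal E$, induction on $k$ gives

$$
\|\sigma^k[c]-\sigma^k[c']\|_2\le C|c-c'| \tag{D4}
$$

in the unnormalized norm.

The block $\sigma_{S^c}[c]$ does not involve the rows $S$ of $Z$. It satisfies Eq. (D4) on the larger event $\mathcal E'=\{\|Z_{S^c,\cdot}\|\le R\}$, which does not involve these rows either.

Fix $c$, and condition on all marks and on the rows $S^c$. For $i\in S$, the variable

$$Z_{i,S^c}\big(\sigma^k_{S^c}[c]-\sigma^k_{S^c}[0]\big)$$

is centered, and on $\mathcal E'$ its variance is at most $C/N$. Also $|Z_{i,S}c^k|\le C/\sqrt K$. Hence $\sigma_i^k[c]-\sigma_i^k[0]\to0$ in probability.

By Eq. (D4) and compactness of $[0,1]^{2M}$, this convergence is uniform in $c$, so it holds at $c_*$. All variables in Eq. (D3) are bounded, and we may therefore replace $\sigma$ there by $\sigma[0]$.

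*Step 3: independence.* The array $\sigma[0]$ is a function of the in-degree marks and of the columns $S^c$ of $Z$. Given all in-degree marks, the three variables $\sigma[0]$, $b_j$ and $b_l$ are therefore independent. In case (a), $b_j$ and $b_l$ have conditional mean zero, which proves Eq. (D3).

In case (b), $\sigma[0]$ depends on the marks of $j$ and $l$ only through $Z_{S,S^c}$. Let $\pi^\circ$ denote the probabilities in Eq. (1) with $a_j=a_l=0$, and let $\bar a\to0$ be the bound on $|a|$. Centering the rows $S$ at $\pi^\circ$ instead of $\pi$ changes the inputs to $j$ and $l$ by $O(\bar a)$.

Given the marks, the relative entropy between the laws of $A_{S,S^c}$ under $\pi$ and under $\pi^\circ$ is at most

$$\sum\frac{(\pi-\pi^\circ)^2}{\pi^\circ(1-\pi^\circ)}\le16P\bar a^2,$$

because $K/(2N_q)\le\pi^\circ\le\frac34$ in a column of type $q$. By Pinsker's inequality, the two arrays can be coupled to agree with probability $1-O(\bar a)$. After these two changes, $\sigma[0]$ is independent of the marks of $j$ and $l$. Since $\mathbb E[b_j^pb_l^p]=0$, Eq. (D3) follows. This proves Eq. (D1) in both cases.

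*Step 4: the rates.* The vector $w=Jy$ satisfies

$$\dot w=-w+J\langle\phi\rangle+I(u)+\tfrac d{dt}I(u).$$

Fix $0<\lambda\le\eta^2$. By Eq. (D1), w.h.p. $|z-w|\le\lambda/2$ on $[0,T]$. If $|w_q|>\lambda$, then $z_q$ has the sign of $w_q$ and $\sqrt K|z_q|>\sqrt K\lambda/2$, which tends to infinity. The averages $\langle|h+Zs|\rangle_q$ are bounded, so Markov's inequality places $\langle\phi\rangle$ within $o(1)$ of $\mathsf H_\lambda(w)$.

Lemma 1 now gives $|w(t)|\le C_0\lambda$ for $t_*+C_0\lambda/2\le t\le T$. Since $w$ is uniformly Lipschitz and $\lambda$ is arbitrary, the theorem follows. ∎

## Appendix E: Spiking networks

We prove Corollary 1. In both models,

$$ds_i=(-s_i+\phi(x_i))\,dt+dM_i,$$

where, given the network, the $M_i$ are orthogonal martingales whose predictable quadratic variations grow at rate at most one.

Let $\bar s$ solve $\dot{\bar s}=-\bar s+\phi(x)$ with $\bar s(0)=s(0)$, and put $\tilde s=s-\bar s$. Then $\bar s\in[0,1]^N$ solves Eq. (3) with the extra input $e=W\tilde s$. For $i\in p$,

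$$
e_i=\sqrt K\sum_qJ_{pq}\langle(1+b^p)\tilde s\rangle_q+\sum_qJ_{pq}a_i^q\langle\tilde s\rangle_q+(Z\tilde s)_i .
$$

Since $\tilde s_i(t)=\int_0^te^{t'-t}dM_i(t')$, Doob's inequality shows that the population averages in this formula are $O(N^{-1/2})$ in probability, uniformly on $[0,T]$. As $K=o(N)$, the first two terms tend to zero.

In the binary model $|\tilde s_i|\le1$, so the first part of Lemma 2 bounds $\langle|Z\tilde s|\rangle_p$.

In the Poisson model, construct the spikes by thinning independent unit-rate Poisson processes. Let $\Pi_i(t)$ be the exponentially filtered unthinned process. Then $\mathbb E\,\Pi_i(t)^2\le\frac32$, and

$$|\tilde s_i(t)|\le1+3\,\Pi_i(k+1)\qquad\text{for }t\in[k,k+1].$$

Apply the law of large numbers at the finitely many integers $k\le T$. It gives $\sup_{t\le T}\|\tilde s(t)\|_2\le C\sqrt N$ w.h.p., with an absolute constant $C$. The second part of Lemma 2 then bounds $\langle|Z\tilde s|\rangle_p$.

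In both models, therefore, w.h.p. $\langle|e(t)|\rangle_p\le R'$ on $[0,T]$ for a structural $R'$. Proposition 1 applies pathwise to $\bar s$, and Appendix C gives Eqs. (11) and (12) with $Y$ computed from $\bar s$. Finally, the values of $\kappa$ and $z$ computed from $s$ and from $\bar s$ differ by $O(N^{-1/2})=o(K^{-1/2})$ in probability, so Eq. (11) holds for the spiking network as well. ∎
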